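\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{theoremAlph}{Theorem}
\renewcommand{\thetheoremAlph}{\Alph{theoremAlph}}
\newcommand{\Cex}[1]{C_{\mathrm{extra},#1}}
\newcommand{\eps}{\tilde\varepsilon_M}
\newcommand{\BL}{\mathcal{B}_W}
\newcommand{\TL}{\mathcal{D}_T}

\title{\textbf{A Short Proof of the Precision Guarantee for Prolate Filter Diagonalization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prolate filter diagonalization estimates the frequencies of a signal $C(t)=\sum_j|a_j|^2e^{i\omega_jt}$ in a band of half-width $W$ from the values of $C$ on $[-2T,2T]$. Stroschein bounded the error of these estimates when the number $m$ of frequencies in the band is known. We derive this bound in about a page from the classical eigenrelations of the prolate functions. Apart from summability of the signal, the proof needs only that the $m$-th largest eigenvalue of the Gram matrix is positive, and no noise term is subtracted from this eigenvalue in the resulting bound. The error constant is normalized as in later work of Stroschein, Castaldo and Reiher. It contains a factor $T/W$ that is missing from the original statement and cannot be omitted in general.
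\end{abstract}

\section{Frequency Estimation from a Finite Observation Time}

\subsection{Introduction}

A filter of finite duration cannot remove all frequencies outside a band. Filter diagonalization therefore makes an error even on exact data: it reads the frequencies in the band from a small generalized eigenvalue problem (GEP), and the other frequencies leak into the matrices. Prolate spheroidal wave functions make the leakage very small. The main theorem of \cite{thesis} turns this into a two-sided bound on the error of every computed frequency.

We prove that theorem with two choices of test function. Testing the prolate integral equation against the second derivative of the prolate controls the leakage. Testing the GEP against a filter with prescribed zeros then controls the frequencies.

\subsection{Related Work}

Filter diagonalization is due to Neuhauser and Wall \cite{neuhauser,wall}. Prolate filters were proposed by Levitina and Br\"andas \cite{levitina}.

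The proof in \cite{thesis} represents the signal by a Hamiltonian. It derives Weyl-type inequalities for GEPs by intersecting five subspaces, applies them to thin slices of the spectrum, and passes from a telescoping sum to an integral. This is combined with a supremum bound for prolates \cite[Chapter 2]{thesis}, which rests on an identity for the energy of their derivatives. That identity is obtained through Fourier duality and a triple integral.

The simplest earlier route known to us is that of \cite{framework,qpd}, whose bound is also the one used in \cite{sparse}. It keeps the supremum bound of \cite{thesis} and replaces the slicing by a min-max comparison with a second, leakage-free GEP. A conditioning hypothesis and Weyl's inequality show that the second problem is definite. Its eigenvalues are then identified, the two Rayleigh quotients are compared, and the resulting matrix-valued spectral integral is reduced to a scalar one.

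The proof below has no second GEP, so none of these steps is needed. They are replaced by the signs of the terms in one scalar sum. The derivative identity, in turn, is reduced to integration by parts.

The tools are classical. Our dimension count is the one behind the Courant--Fischer principle. Placing the zeros of a filter at unwanted eigenvalues is familiar from the Kaniel--Saad analysis of the Lanczos method \cite{saad} and from quantum subspace diagonalization \cite{eln}. Filters with such zeros also appear in \cite[Section II A]{qpd}, where they describe exact solutions. The estimate in Lemma \ref{lem:env} is Stroschein's. We reprove it in full, and its last two steps (the endpoint relation and Agmon's inequality) follow \cite{thesis}. What we offer is the shorter proof.\footnote{Our comparison with \cite{framework} concerns its Proposition 1 and Theorem 3. That paper also announces a variant, Theorem 4, which we have not compared. We therefore claim no priority for the improved denominator in \eqref{eq:main}.}

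\subsection{Result Highlight}

Fix $W,T>0$ and a band $B=[\omega^*-W,\omega^*+W]$. Let
\[
C(t)=\sum_j|a_j|^2e^{i\omega_jt},\qquad \sum_j(1+|\omega_j|)\,|a_j|^2<\infty,
\]
be a finite or countable sum with distinct real frequencies and $a_j\neq0$. Let $\xi_n$ be the $WT$-prolates, normalized in $L^2(\mathbb R)$, with concentration eigenvalues $\gamma_n$ and differential eigenvalues $\lambda_n$ (Theorem \ref{thm:SP}). For $0\le s,l<M$ the protocol computes
\begin{align*}
G_{sl}&=\int_{-T}^T\!\int_{-T}^T e^{-i\omega^*(\tau-t)}\xi_s(\tau)\xi_l(t)\,C(\tau-t)\,d\tau\,dt,\\
A_{sl}&=i\int_{-T}^T\!\int_{-T}^T e^{-i\omega^*(\tau-t)}\xi_s(\tau)\xi_l(t)\,\partial_tC(\tau-t)\,d\tau\,dt .
\end{align*}
These Hermitian matrices are called $V_M^2$ and $H_{V_M}$ in \cite{thesis}. Let the columns of $U$ be orthonormal eigenvectors of $G$ for its $m$ largest eigenvalues, and let $\sigma$ be the smallest of these $m$ eigenvalues. The frequency estimates $\tilde\omega_1\le\dots\le\tilde\omega_m$ are the eigenvalues of the refined GEP
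\begin{equation}\label{eq:gep}
U^\dagger AU\,y=\tilde\omega\,U^\dagger GU\,y .
\end{equation}
The error parameter is
\begin{equation}\label{eq:eps}
\eps=2\pi\,\frac TW\sum_{n=0}^{M-1}\gamma_n(1-\gamma_n)\,\Cex{n},
\qquad
\Cex{n}=\sqrt{\|\xi_n'\|^2-\frac{\lambda_n}{T}\,\frac{\xi_n(T)^2}{1-\gamma_n}},
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

\begin{theorem}\label{thm:main}
Suppose that exactly $m$ frequencies of $C$ lie in $B$, labelled $\omega_1<\dots<\omega_m$, that $1\le m\le M$, and that $\sigma>0$. Then, for $k=1,\dots,m$,
\begin{equation}\label{eq:main}
\frac{\eps}{\sigma}\sum_{\omega_j<\omega^*-W}(\omega_j-\omega_k)|a_j|^2
\;\le\;\tilde\omega_k-\omega_k\;\le\;
\frac{\eps}{\sigma}\sum_{\omega_j>\omega^*+W}(\omega_j-\omega_k)|a_j|^2 .
\end{equation}
In particular, if $\sigma>\eps C(0)$, both inequalities hold with $\sigma-\eps C(0)$ in place of $\sigma$.
\end{theorem}

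The last sentence is the main theorem of \cite[Section 5.1.3]{thesis}, where positivity of the denominator is implicit. The constant needs one comment. The printed statement lacks the factor $T/W$ in \eqref{eq:eps}. The factor is restored in \cite[Corollary II.1]{qpd} by exchanging $W$ and $T$ in $\Cex{n}$, which multiplies this number by $T/W$. For $T\le W$, Theorem \ref{thm:main} also implies the bound with the printed constant. For general $T$ and $W$ that bound is false, as the Appendix shows.

\subsection{Overview of the Detailed Exposition}

Section \ref{sec:prelim} states the classical facts that we use. Section \ref{sec:proof} contains the whole proof. Section \ref{sec:disc} records some by-products, including the form of the theorem given in \cite{qpd}.

\section{Preliminaries}\label{sec:prelim}

A function in $L^2(\mathbb R)$ is \emph{band limited} if its Fourier transform vanishes outside $[-W,W]$. Such a function is smooth. It and all its derivatives are band limited and tend to zero at infinity. Let $\BL$ be the orthogonal projection onto the band limited functions, and let $\TL$ be multiplication by the indicator of $[-T,T]$. We write $\|f\|_{>T}^2=\int_{|t|>T}|f|^2$.

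\begin{theoremAlph}[Slepian and Pollak \cite{sp}]\label{thm:SP}
The prolates $\xi_n$ are real, band limited and of unit norm, and each is even or odd. With $0<\gamma_n<1$ and $\lambda_n>-W^2T^2$, they satisfy on the whole real line
\begin{gather}
\BL\TL\,\xi_n=\gamma_n\xi_n,\label{eq:int}\\
\Bigl|\int_{-T}^T\xi_n(t)e^{-i\omega t}\,dt\Bigr|^2=2\pi\gamma_n\frac TW\,\xi_n\Bigl(\frac{T\omega}{W}\Bigr)^2,\label{eq:ft}\\
(T^2-t^2)\,\xi_n''-2t\,\xi_n'+W^2(T^2-t^2)\,\xi_n=-\lambda_n\xi_n.\label{eq:ode}
\end{gather}
\end{theoremAlph}

\section{Main Exposition}\label{sec:proof}

For $x=(x_0,\dots,x_{M-1})\in\mathbb C^M$ define the filters
\[
F_n(\omega)=\int_{-T}^T\xi_n(t)e^{-i(\omega-\omega^*)t}\,dt,\qquad F_x=\sum_{n=0}^{M-1}x_nF_n .
\]
The series for $C$ and $C'$ converge uniformly. Inserting them into the matrix elements gives
\begin{equation}\label{eq:forms}
x^\dagger Gx=\sum_j|a_j|^2\,|F_x(\omega_j)|^2,\qquad
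x^\dagger Ax=\sum_j\omega_j\,|a_j|^2\,|F_x(\omega_j)|^2 .
\end{equation}

\subsection{The Filters Outside the Band}

\begin{lemma}\label{lem:env}
If $x$ is a unit vector and $\omega\in\mathbb R\setminus B$, then $|F_x(\omega)|^2\le\eps$.
\end{lemma}

\begin{proof}
For real band limited $g$, equation \eqref{eq:int} gives
$\langle\TL\xi_n,g\rangle=\langle\BL\TL\xi_n,g\rangle=\gamma_n\langle\xi_n,g\rangle$. Equivalently,
\[
\int_{|t|>T}\xi_n\,g=(1-\gamma_n)\int_{\mathbb R}\xi_n\,g .
\]
The choice $g=\xi_n$ gives $\|\xi_n\|_{>T}^2=1-\gamma_n$. Now choose $g=-\xi_n''$ and integrate both sides by parts. Since $\xi_n\xi_n'$ is odd, we obtain
\[
\|\xi_n'\|_{>T}^2+2\,\xi_n(T)\xi_n'(T)=(1-\gamma_n)\|\xi_n'\|^2 .
\]
At $t=T$, equation \eqref{eq:ode} reads $2T\xi_n'(T)=\lambda_n\xi_n(T)$. Hence $\|\xi_n'\|_{>T}^2=(1-\gamma_n)\Cex{n}^2$. For $|t|\ge T$, parity and the Cauchy--Schwarz inequality now yield
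\begin{equation}\label{eq:sup}
\xi_n(t)^2=-2\int_{|t|}^\infty\xi_n\xi_n'\;\le\;\|\xi_n\|_{>T}\,\|\xi_n'\|_{>T}=(1-\gamma_n)\,\Cex{n}.
\end{equation}
If $\omega\notin B$, then $t=T(\omega-\omega^*)/W$ has $|t|>T$. So \eqref{eq:ft} and \eqref{eq:sup} give $|F_x(\omega)|^2\le\sum_{n<M}|F_n(\omega)|^2\le\eps$.
\end{proof}

\subsection{From the Filters to the Frequencies}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every unit vector $x$ in the range of $U$ has $x^\dagger Gx\ge\sigma>0$. The GEP \eqref{eq:gep} is therefore definite, and its eigenvectors give a basis $b_i=Uy_i$ of this range with
\[
b_i^\dagger Gb_l=\delta_{il},\qquad b_i^\dagger Ab_l=\tilde\omega_i\,\delta_{il}.
\]
The span of $b_k,\dots,b_m$ has dimension $m-k+1$. It thus contains a unit vector $x$ that satisfies the $m-k$ linear conditions
\[
F_x(\omega_{k+1})=\dots=F_x(\omega_m)=0 .
\]
On this span $x^\dagger Ax\ge\tilde\omega_k\,x^\dagger Gx$, so by \eqref{eq:forms}
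\begin{equation}\label{eq:key}
(\tilde\omega_k-\omega_k)\,x^\dagger Gx\;\le\;\sum_j(\omega_j-\omega_k)\,|a_j|^2\,|F_x(\omega_j)|^2 .
\end{equation}
The terms with $\omega_j\le\omega_k$ are nonpositive. The other terms with $\omega_j\in B$ vanish by the choice of $x$. By Lemma \ref{lem:env}, the sum is therefore at most
\[
\eps\sum_{\omega_j>\omega^*+W}(\omega_j-\omega_k)|a_j|^2 .
\]
This number is nonnegative and $x^\dagger Gx\ge\sigma$, so the upper bound follows.

For the lower bound, take a unit vector $x$ in the span of $b_1,\dots,b_k$ with $F_x(\omega_1)=\dots=F_x(\omega_{k-1})=0$. Then \eqref{eq:key} is reversed, and only frequencies below the band contribute negative terms. The sum is at least $\eps\sum_{\omega_j<\omega^*-W}(\omega_j-\omega_k)|a_j|^2$, which is nonpositive, and we divide by $x^\dagger Gx\ge\sigma$ again.

Finally, replacing $\sigma$ by a smaller positive number only widens the interval in \eqref{eq:main}.
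\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Size of the prefactor.}
Put $c=WT$. Insert $\|\xi_n'\|\le W$, $-\lambda_n<c^2$ and \eqref{eq:sup} at $t=T$ into \eqref{eq:eps}. This gives $\Cex{n}^2\le W^2+cW\Cex{n}$, and hence the estimate $\Cex{n}\le W\bigl(c/2+\sqrt{1+c^2/4}\bigr)$ of \cite[Chapter 2]{thesis}. In particular,
\[
\eps\le2\pi T(1+c)\sum_{n<M}(1-\gamma_n).
\]

\paragraph{The later form of the theorem.}
In \cite[Theorem II.1]{qpd} the sums are centered at $\tilde\omega_k$. Let $N$ be the part of $G$ that comes from frequencies outside $B$. Assume, as is done there, that $\sigma>\|N\|$ in operator norm and that $\tilde\omega_k\in B$. If $d=\tilde\omega_k-\omega_k>0$, keep only the terms above the band in \eqref{eq:key} and write $\omega_j-\omega_k=(\omega_j-\tilde\omega_k)+d$. The terms with $d$ add up to at most $d\|N\|$, so
\[
d\,(\sigma-\|N\|)\le\eps\sum_{\omega_j>\omega^*+W}(\omega_j-\tilde\omega_k)|a_j|^2 .
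\]
For $d\le0$ this is trivial. It is the upper bound of \cite{qpd}, and the lower bound is symmetric. The subtraction in the denominator is thus the cost of centering at the computed frequency.

\paragraph{Inexact matrices.}
Suppose that the protocol is run on Hermitian matrices $A+\delta A$ and $G+\delta G$, and that the $m$-th largest eigenvalue $\hat\sigma$ of $G+\delta G$ is positive. In the same proof, the right side of \eqref{eq:key} gains the term $x^\dagger(\delta A-\omega_k\delta G)x$. The resulting estimates $\hat\omega_k$ therefore satisfy
\[
|\hat\omega_k-\omega_k|\le\frac1{\hat\sigma}\Bigl(\eps\sum_{\omega_j\notin B}|\omega_j-\omega_k|\,|a_j|^2+\|\delta A-\omega_k\,\delta G\|\Bigr).
\]

\paragraph{Summability.}
The first moment of the signal was used only to differentiate $C$. If merely $\sum_j|a_j|^2<\infty$, define $A$ by integrating by parts in $t$. Then $A$ depends continuously on $C$ in the uniform norm, so \eqref{eq:forms} still holds. Its series converge absolutely because $F_x(\omega)=O(1/|\omega|)$. Theorem \ref{thm:main} remains valid, although either bound may then be infinite.

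\section*{Appendix: The Factor $T/W$}

Take $m=M=1$, $\omega^*=0$ and $C(t)=1+e^{i\nu t}$, where $\nu>W$ and $F_0(\nu)\ne0$. Such a $\nu$ exists by \eqref{eq:ft}, since $\|\xi_0\|_{>T}>0$. Then $\omega_1=0$, and \eqref{eq:forms} gives
\[
\sigma=|F_0(0)|^2+|F_0(\nu)|^2,\qquad \tilde\omega_1-\omega_1=\frac{\nu\,|F_0(\nu)|^2}{\sigma}>0 .
\]
Let $\varepsilon=2\pi\gamma_0(1-\gamma_0)\Cex{0}$ be the constant without the factor $T/W$.

Replace $(T,W,\nu)$ by $(sT,W/s,\nu/s)$ with $s>0$. The prolate becomes $s^{-1/2}\xi_0(t/s)$, while $\gamma_0$ and $\lambda_0$ do not change. Thus $\sigma$ is multiplied by $s$, and both the error and $\varepsilon$ are divided by $s$. The upper bound without the factor $T/W$ would assert that
\[
\frac{\tilde\omega_1-\omega_1}{s}\le\frac{(\varepsilon/s)(\nu/s)}{s\sigma-2\varepsilon/s}.
\]
For large $s$ the denominator is positive and the right side is $O(s^{-3})$, so the inequality fails. With the factor $T/W$, both sides scale as $1/s$.

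\begin{thebibliography}{10}

\bibitem{thesis} T. Stroschein, \emph{Prolate Spheroidal Wave Functions and the Accuracy and Dimensionality of Spectral Analysis}, Master thesis, ETH Z\"urich (2024), arXiv:2409.16584.

\bibitem{neuhauser} D. Neuhauser, Bound state eigenfunctions from wave packets: time $\to$ energy resolution, \emph{J. Chem. Phys.} 93 (1990), 2611.

\bibitem{wall} M. R. Wall and D. Neuhauser, Extraction, through filter-diagonalization, of general quantum eigenvalues or classical normal mode frequencies from a small number of residues or a short-time segment of a signal. I, \emph{J. Chem. Phys.} 102 (1995), 8011.

\bibitem{levitina} T. Levitina and E. J. Br\"andas, Filter diagonalization: filtering and postprocessing with prolates, \emph{Comput. Phys. Commun.} 180 (2009), 1448.

\bibitem{framework} T. Stroschein, An approximation framework for subspace-based methods in spectral analysis with accuracy guarantees, arXiv:2505.07513 (2025). Numbering refers to the version with this title. The paper also appears as \emph{Local spectral approximation of unbounded operators: non-asymptotic and unified error quantification for subspace methods}.

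\bibitem{qpd} T. Stroschein, D. Castaldo and M. Reiher, Ground and excited-state energies with analytic errors and short time evolution on a quantum computer, \emph{Phys. Rev. Research} 8 (2026), 033177. Numbering refers to arXiv:2507.15148.

\bibitem{sparse} D. Castaldo et al., Molecular energies from sparse quantum prolate diagonalization on a trapped-ion quantum processor, arXiv:2611.22834 (2026).

\bibitem{saad} Y. Saad, On the rates of convergence of the Lanczos and the block-Lanczos methods, \emph{SIAM J. Numer. Anal.} 17 (1980), 687--706.

\bibitem{eln} E. N. Epperly, L. Lin and Y. Nakatsukasa, A theory of quantum subspace diagonalization, \emph{SIAM J. Matrix Anal. Appl.} 43 (2022), 1263--1290.

\bibitem{sp} D. Slepian and H. O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty I, \emph{Bell System Tech. J.} 40 (1961), 43--63.

\end{thebibliography}

\end{document}
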